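\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\mbi}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stability at arbitrarily large gain\\ in linear hierarchical neural networks\\ with delayed predictive coding feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signals need time to travel between cortical areas, and a loop that corrects its errors too strongly on the basis of delayed information becomes unstable. We ask how far a suitable connectivity can push back this limitation. We use the linear, time-continuous delayed predictive coding model of Faye, Fouilh\'e and VanRullen, without instantaneous feedforward drive, and allow arbitrary weights between finitely many layers. For every delay $\tau>0$ and feedback rate $\lambda>0$, we prove that any such network, however unstable, becomes exponentially stable once suitable extra neurons are attached to it by arbitrarily weak connections. There is thus no ceiling on the gain. We determine the price when feedback is weak: for a fixed gain above the classical threshold $\pi/4$, the smallest stable network has $\exp(\Theta((\lambda\tau)^{-1/2}))$ neurons as $\lambda\tau\to0$. Finally, a marginally stable finite network oscillating at angular frequency $\omega>0$ exists if and only if $\omega(1-\sin2\omega\tau)<2\lambda\sin^2\omega\tau$. At cortical delays this includes gamma-band rhythms, but a period shorter than $2\tau$ requires at least $\frac12\exp(c\sqrt{\omega/\lambda})$ neurons.
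\end{abstract}

\section{Introduction}

The cortical areas devoted to perception are arranged in successive levels that exchange signals in both directions. In the predictive coding account of this exchange~\cite{RB}, each level sends down a prediction of the activity below it and receives the error in return. Neither message is instantaneous. A level therefore corrects itself on the basis of a prediction issued two transmission delays earlier, and such a loop tends to oscillate. Alamia and VanRullen~\cite{AV} proposed this mechanism as an origin of the alpha rhythm.

Faye, Fouilh\'e and VanRullen~\cite{FFV} gave a mathematical framework for linear hierarchies of this kind. Without delays, they handled symmetric commuting weights by splitting the network into independent scalar assemblies. With delays, they restricted the analysis to identity weights. They observed that long delays destabilize the network, and they found neutral modes in the alpha, beta and gamma bands, without determining whether these are accompanied by growing modes. They also named non-symmetric and layer-dependent weights as a needed extension. The sequel~\cite{ADFV} studies a nonlinear version without delays. In a different model, on three nodes, non-commuting couplings were recently found to raise a delay threshold~\cite{Asym}. To our knowledge, it has remained open how large a gain a stable delayed hierarchy can have, and which rhythms it can sustain.

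Here we answer these questions for finite linear networks without instantaneous feedforward drive. The scalar analysis suggests a ceiling on the gain. We show that there is none, since every network is a weakly coupled part of a stable one. On the other hand, the square root of the admissible gain grows at most logarithmically with the number of neurons. For a fixed gain and weak feedback, we construct networks that match this bound up to a constant factor in the logarithm of their size. The stabilization argument also yields the exact set of sustainable frequencies.

The underlying mechanism comes from matrix analysis. Kahan~\cite{K73,K75} showed that a perturbation of size $\eps$ can move the eigenvalues of an $N\times N$ Hermitian matrix by order $\eps\log N$, and no more. Herrero~\cite{Her} characterized the normal operators that are limits of nilpotent ones. Our Lemma~\ref{lem:kahan} is a version of Kahan's example, and our Lemma~\ref{lem:count} is an analogue of his bound for holomorphic perturbations. These facts do not apply directly to a hierarchy, whose weights are layered and tied together by transposition. Moreover, a delay equation has many branches of unstable roots, and a single choice of weights must remove all of them. Most of the paper deals with these two difficulties.

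\section{Model description}

\subsection{Equations and notions of stability}

Let $\E_j(t)\in\R^{d_j}$ be the activity of layer $j\in\Z$, and let $W_j$ be a real $d_{j-1}\times d_j$ matrix. We consider
\begin{equation}\label{model}
\dot\E_j(t)=\alpha W_j^{\mathbf t}\big(\E_{j-1}(t-\tau)-W_j\E_j(t-2\tau)\big)-\lambda\big(\E_j(t)-W_{j+1}\E_{j+1}(t-\tau)\big).
\end{equation}
The rates $\alpha>0$ and $\lambda>0$ control feedforward and feedback error correction, and $\tau>0$ is the delay. This is the time-continuous form of the delayed model of~\cite[Section 5]{FFV} in the Rao--Ballard case $\beta=0$, with weights that may depend on the layer.

A \emph{network} is a system~\eqref{model} whose number of neurons $N=\sum_jd_j$ is finite. Terms involving an empty layer are zero, and every neuron keeps its decay term $-\lambda\E_j$. The \emph{gain} is
\[
G:=\alpha\tau\max_j\|W_j\|^2,
\]
where $\|\cdot\|$ is the operator norm. A network is \emph{stable} if all solutions decay exponentially. It \emph{sustains} the frequency $\omega>0$ if every solution equals $\Re(e^{\mbi\omega t}z)$ up to an exponentially decaying term, with $z\ne0$ for some solution. In particular, such a network is marginally stable.

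\subsection{Main results}

\begin{thm}\label{thm:stab}
Let $\alpha,\lambda,\tau,\eps>0$. For every network $(W_j)$ there is a stable network, with the same $\alpha,\lambda,\tau$ and at most two additional layers at the bottom, whose weights have the form
\[
\widehat W_j=\begin{pmatrix}W_j&C_j\\ C_j'&W_j'\end{pmatrix},\qquad \|C_j\|,\ \|C_j'\|\le\eps .
\]
\end{thm}

\begin{thm}\label{thm:size}
\emph{(i)} There is an absolute constant $C$ such that every network without exponentially growing solutions satisfies
\begin{equation}\label{ceiling}
\sqrt G\le\frac{\sqrt\pi}2+C\sqrt{\lambda\tau}\,\log(2N).
\end{equation}
\emph{(ii)} Fix $G_*>\pi/4$, and let $N_*$ be the least number of neurons in a stable network of gain at least $G_*$. There are $c_1,c_2,c_3>0$, depending only on $G_*$, such that
\[
\frac{c_1}{\sqrt{\lambda\tau}}\le\log N_*\le\frac{c_2}{\sqrt{\lambda\tau}}\qquad\text{whenever }0<\lambda\tau\le c_3 .
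\]
\end{thm}

\begin{thm}\label{thm:freq}
Let $\alpha,\lambda,\tau,\omega>0$. Some network sustains the frequency $\omega$ if and only if
\begin{equation}\label{band}
\omega\,(1-\sin2\omega\tau)<2\lambda\sin^2\omega\tau .
\end{equation}
If $\omega\tau>\pi$, every such network has $2N\ge\exp(c\sqrt{\omega/\lambda})$, with an absolute constant $c>0$.
\end{thm}

These networks also give examples in the setting of~\cite{FFV}, where one $d\times d$ matrix $W$ is used at every $j\in\Z$. Take for $W$ the matrix on $\bigoplus_i\R^{d_i}$ that maps block $i$ to block $i-1$ by $W_i$. The lattice then splits into translated copies of the finite network. Conversely, we show in Section~\ref{sec:lattice} that~\eqref{ceiling} holds on the lattice for every $W$, with $d$ in place of $N$.

\subsection{Reduction to a single matrix}

From now on we measure time in units of $\tau$, so that $\tau=1$. Put $\E_j=(\alpha/\lambda)^{j/2}x_j$ and $(Bx)_{j-1}=\sqrt\alpha\,W_jx_j$. Then $G=\|B\|^2$, and~\eqref{model} becomes
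\begin{equation}\label{reduced}
\dot x(t)=-\lambda x(t)+\sqrt\lambda\,(B+B^*)x(t-1)-B^*Bx(t-2).
\end{equation}
We identify a network with the nilpotent matrix $B$, which maps each layer into the one below. We may allow complex entries: separating real and imaginary parts gives a real network with the same gain, the same solutions and twice as many neurons.

The \emph{roots} of $B$ are the zeros of $\det\Delta_B$, where
\[
\Delta_B(s)=s+\lambda-\sqrt\lambda\,e^{-s}(B+B^*)+e^{-2s}B^*B .
\]
They are symmetric about the real axis, because $\Delta_B(\bar s)=\Delta_B(s)^*$. Let $\C_+=\{\Re s\ge0\}$. By standard theory~\cite{HVL}, a network is stable if and only if it has no root in $\C_+$. It sustains $\omega$ if its only roots in $\C_+$ are $\pm\mbi\omega$ and these are simple. For a matrix $Z$, we write $Z=\Re Z+\mbi\Im Z$ with $\Re Z$ and $\Im Z$ Hermitian.

\section{The case of few neurons: a ceiling on the gain}

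\subsection{Without feedback error correction: case $\lambda=0$}\label{sec:zero}

When $\lambda=0$, the roots solve $-se^{2s}=p$ with $p$ an eigenvalue of $B^*B$. This is the classical equation of Hayes~\cite{Hay}. We need its solutions for complex $p$.

The map $\Psi(s)=2s+\log s$ is injective on $\Re s>0$, since $\Re\Psi'>0$ there. It maps this half-plane properly into, hence onto, the region
\[
\{\xi:\ |\Im\xi|<\pi/2+2e^{\Re\xi}\}.
\]
In particular, $-se^{2s}$ omits the interval $(0,\pi/4)$ on $\C_+$.

Now let $G>\pi/4$ and $\omega_k=\pi/4+k\pi$. Take the largest $k\ge0$ with $\omega_k\le\max(\pi/4,G/2)$, and set $\rho=(G-\omega_k)/2$. Then $G<10\,\omega_k$ and $\rho\ge(G-\pi/4)/4$. On the disk $|p-G|<\rho$ we have $|\arg p|<\min(\pi/6,2\rho)$, and therefore $|p|>\omega_k+\frac12\arg p$. Hence
\[
s(p):=\Psi^{-1}\big(\log p+(2k+1)\pi\mbi\big)
\]
is a holomorphic solution of $-se^{2s}=p$ on this disk. Since $\Im s(p)>\omega_k-\pi/12\ge\frac23\omega_k$, it satisfies
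\begin{equation}\label{branch}
\Re s(p)>0,\qquad |e^{2s(p)}|=|p|/|s(p)|\le23 .
\end{equation}

\subsection{With feedback error correction: case $\lambda>0$}

We treat the feedback as a holomorphic perturbation, by means of the following lemma.

\begin{lem}\label{lem:count}
Let $a$ be an eigenvalue of a Hermitian $N\times N$ matrix $A$. Let $R$ be a holomorphic matrix function on the disk $|p-a|<\rho$, with $\|R\|\le\eps$. If $A-p+R(p)$ is invertible throughout this disk, then $\rho\le C\eps\log(2N)$, where $C$ is absolute.
\end{lem}

\begin{proof}
Let $n(t,r)$ be the number of eigenvalues of $A$ in $[t-r,t+r]$. We claim that there is an absolute $\eps_0>0$ such that
\begin{equation}\label{local}
n(t,r/2)\le\tfrac1{12}\,n(t,2r)
\end{equation}
whenever $t$ is real, $|t-a|+r\le\rho$ and $\eps\le\eps_0r$.

Normalize to $t=0$, $r=1$ and $\eps\le1/2$. For $|p|<1$, the diagonal block of $A-p+R(p)$ associated with the eigenvalues outside $[-2,2]$ has an inverse of norm at most $2$. Taking the Schur complement reduces us to the case $\|A\|\le2$, with $\eps$ replaced by $2\eps$.

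If the claim fails, we obtain sequences $A_k$, $R_k$ of size $N_k$ with $\|A_k\|\le2$ and $\sup\|R_k\|\to0$, whose normalized eigenvalue counting measures satisfy $\mu_k([-\frac12,\frac12])>\frac1{12}$. We may assume that $\mu_k\to\mu$ weakly. The functions $N_k^{-1}\log|\det(A_k-p+R_k(p))|$ are harmonic on the unit disk and bounded above by $\log4$. Off the real axis they converge to $\int\log|t-p|\,d\mu(t)$, because $\|(A_k-p)^{-1}R_k\|\to0$ there. By Harnack's inequality, a subsequence converges locally uniformly to a harmonic function. The logarithmic potential of $\mu$ thus agrees almost everywhere on the disk with a harmonic function. Hence $\mu((-1,1))=0$, which contradicts $\mu([-\frac12,\frac12])\ge\frac1{12}$.

Take $r=\eps/\eps_0$ and $t_0=a$. The interval $[t-2r,t+2r]$ is covered by four intervals of length $r$. As long as~\eqref{local} applies at $t_k$, we therefore find $t_{k+1}$ with $|t_{k+1}-t_k|\le3r/2$ and $n(t_{k+1},r/2)\ge3\,n(t_k,r/2)$. These counts start from at least $1$ and never exceed $N$, so $\rho\le r(1+\frac32\log_3N)$.
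\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(i)]
We may assume that $G>\pi/4$ and $\lambda\le G$. With $A=B^*B$, we have on $|p-G|<\rho$
\begin{equation}\label{pert}
e^{2s(p)}\Delta_B(s(p))=A-p+R(p),\qquad\|R\|\le23\,(\lambda+2\sqrt{\lambda G})\le\eps:=69\sqrt{\lambda G}.
\end{equation}
This matrix is invertible by~\eqref{branch}. Lemma~\ref{lem:count} gives $G-\pi/4\le C\sqrt{\lambda G}\log(2N)$, and division by $\sqrt G+\sqrt\pi/2$ yields~\eqref{ceiling}.
\end{proof}

The lower bound in Theorem~\ref{thm:size}(ii) follows at once. Only~\eqref{pert} was used, so the proof also covers the finite-depth boundary conditions of~\cite{FFV}, namely a clamped input layer and a top layer without feedback term.

\subsection{Identical weights on an infinite depth network}\label{sec:lattice}

Suppose that $W_j=W$ for all $j\in\Z$, and that no plane wave $e^{st+\mbi j\theta}z$ with $\theta$ real, $z\neq0$ and $\Re s>0$ solves~\eqref{model}. For $\Re s>0$, the function
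\[
\zeta\mapsto\det\big(s+\lambda-e^{-s}(\alpha\zeta^{-1}W^{\mathbf t}+\lambda\zeta W)+\alpha e^{-2s}W^{\mathbf t}W\big)
\]
then has no zero on $|\zeta|=1$. By transposition it is invariant under $\zeta\mapsto\alpha/(\lambda\zeta)$, so it has no zero on $|\zeta|=\alpha/\lambda$ either. The number of zeros between the two circles is thus independent of $s$, and it vanishes for large $s$. Taking $\zeta=\sqrt{\alpha/\lambda}$, we find that $\Delta_B(s)$ is invertible for $B=\sqrt\alpha\,W$ and $\Re s>0$. Nilpotency played no role above, so~\eqref{ceiling} holds with $N=d$. For symmetric $W$ it applies to each assembly, and thus holds with $N=1$ whatever the width.

\subsection{Transient amplification}\label{sec:transient}

Exceeding the ceiling has a second cost, independent of $N$. Fix $G>\pi/4$, and consider a stable network of gain $G$ with $\lambda$ small. Let $\mathcal M$ be the supremum over time of the norm of the fundamental solution of~\eqref{reduced}. The Laplace transform gives $\|\Delta_B(s)^{-1}\|\le\mathcal M/\Re s$.

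With the notation of~\eqref{pert}, the function $\log\big(2\eps\|(A-p+R(p))^{-1}\|\big)$ is subharmonic on the rectangle $|\Re p-G|\le\rho/2$, $|\Im p|\le3\eps$. It is at most $0$ on the long sides, at most $\log(C\mathcal M)$ on the short sides, and at least $\log2$ at $p=G$. Seen from $G$, the short sides have harmonic measure at most $Ce^{-c\rho/\eps}$. For small $\lambda$ we conclude that
\[
\mathcal M\ge\exp\exp\big(c/\sqrt\lambda\big),\qquad c=c(G)>0 .
\]

\section{Beyond the ceiling: stabilization by extra neurons}

In this section $\lambda>0$ is fixed and arbitrary.

\subsection{Attaching neurons to a network}

We introduce
\[
u=\frac{s\,e^{-2s}}{(s+\lambda)^2},\qquad\eta=\frac{\sqrt\lambda\,e^{-s}}{s+\lambda},\qquad K_B=(\I-\eta B)(\I-\eta B^*)+uBB^* .
\]
A direct computation gives $\Delta_B=(s+\lambda)K_{B^*}$. Put $P=B(\I-\eta B)^{-1}$ and $P'=B^*(\I-\eta B^*)^{-1}$. Since $B$ is nilpotent,
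\[
\det K_{B^*}=\det(\I+uP'P)=\det(\I+uPP')=\det K_B .
\]
The roots in $\C_+$ are therefore the zeros of $\det K_B$.

Let $B_0$ be a network, and let $w$ be a matrix each of whose columns lies in a single layer of $B_0$. For each column we add a neuron, one layer higher, with these weights. The new network satisfies
\[
B=\begin{pmatrix}B_0&w\\0&0\end{pmatrix},\qquad
K_B=\begin{pmatrix}K_{B_0}+(u+\eta^2)ww^*&-\eta w\\-\eta w^*&\I\end{pmatrix}.
\]
The Schur complement of the block $\I$ is $K_{B_0}+uww^*$. With $\Phi=u\,w^*K_{B_0}^{-1}w$, it follows that
\begin{equation}\label{det}
\det K_B=\det K_{B_0}\,\det(\I+\Phi),
\end{equation}
and that the two diagonal blocks of $K_B^{-1}$ satisfy
\begin{equation}\label{blocks}
u\,w^*(K_B^{-1})_{\rm old}\,w=\Phi(\I+\Phi)^{-1},\qquad u\,(K_B^{-1})_{\rm new}=u+\eta^2\,\Phi(\I+\Phi)^{-1}.
\end{equation}

When $B_0$ is stable and $w$ is a single vector, called the \emph{port}, we call the scalar function $\phi=u\,w^*K_{B_0}^{-1}w$ a \emph{response}. A response is holomorphic on some half-plane $\Re s>-\sigma$ with $\sigma>0$, and it tends to $0$ at infinity there. It satisfies $\phi(\bar s)=\overline{\phi(s)}$ and is nonnegative on $[0,\infty)$. Direct sums show that nonnegative combinations of responses are responses.

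More generally, let $\phi_i$ be responses, coming from networks $B_i$ with ports $w_i$, and let $A_i\ge0$ be $M\times M$ matrices. Take $B_0=\bigoplus_iB_i\otimes\I_M$, with all ports in the same layer, and $w=(w_i\otimes A_i^{1/2})_i$. Then
\begin{equation}\label{assembly}
\Phi=\sum_i\phi_iA_i ,
\end{equation}
and the roots of the resulting network in $\C_+$ are the zeros of $\det(\I+\Phi)$.

\subsection{A family of auxiliary responses}

A single neuron with unit port has response $u$, which is bounded on $\mathbb H=\{\Re s>-\lambda/2\}$. Fix $\kappa>0$ with $\kappa|u|\le1/2$ on $\mathbb H$. By~\eqref{blocks},
\[
v=u+\eta^2\frac{\kappa u}{1+\kappa u}\qquad\text{and}\qquad\frac{y_1u+y_2v}{1+y_1u+y_2v}
\]
are responses for all $y_1,y_2\ge0$ such that $y_1+y_2\le1$ and $y_1|u|+y_2|v|\le1/2$ on $\mathbb H$. We call the responses of the second form \emph{auxiliary}. They are bounded by $1$ on $\mathbb H$, their ports have norm at most $1$, and their networks extend one layer above and one layer below the port.

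Let $\mathcal V$ be the real linear span of the auxiliary responses. Taking divided differences in $(y_1,y_2)$ at the origin shows that the uniform closure of $\mathcal V$ on $\mathbb H$ contains $u\,Q(u,v)$ for every real polynomial $Q$. Moreover,
\[
s=\frac{\lambda\kappa u^2}{(v-u)(1+\kappa u)},
\]
so $s\mapsto(u,v)$ is injective with nonzero derivative on $\mathbb H\setminus\{0\}$. This is where $\lambda>0$ is needed.

We use the following theorem of Stolzenberg~\cite{Sto} (parts B and C, together with the Oka--Weil theorem): \emph{on a finite union of pairwise disjoint smooth compact arcs in $\C^n$, every continuous function is a uniform limit of holomorphic polynomials.}

\begin{lem}\label{lem:dense}
Let $\Sigma$ be a finite union of pairwise disjoint smooth compact arcs in $\mathbb H\cap\{\Im s>0\}$. Then $\mathcal V$ is dense in the complex-valued continuous functions on $\Sigma$.
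\end{lem}

\begin{proof}
Extend a given $f$ to the reflection of $\Sigma$ by $f(\bar s)=\overline{f(s)}$. Stolzenberg's theorem, applied to the image of all these arcs under $(u,v)$, approximates $f/u$ by a polynomial $Q(u,v)$. By symmetry, replacing the coefficients of $Q$ by their real parts does not increase the error.
\end{proof}

\subsection{Nearly Hermitian matrices with a single eigenvalue}

\begin{lem}[after Kahan]\label{lem:kahan}
For $0<\eps\le1$ there are Hermitian matrices $X$ and $V$ of size $M_0\le e^{4/\eps}$, with $X\ge0$, $\|X\|=1$ and $\|V\|\le\eps$, such that $X+\mbi V$ has a single eigenvalue, which lies in $[0,\eps]$.
\end{lem}

\begin{proof}
Let $T$ be the triangular Toeplitz matrix of size $M_0=\lceil e^{1+2/\eps}\rceil$ with symbol $\log\frac2{1-\zeta}=\log2+\sum_{k\ge1}\zeta^k/k$. On the unit circle the symbol has nonnegative real part, and its imaginary part is at most $\pi/2$ in modulus. Hence $\Re T\ge0$ and $\|\Im T\|\le\pi/2$. Testing on the constant vector gives $\|\Re T\|\ge\sum_{1\le k<M_0}(\frac1k-\frac1{M_0})\ge2/\eps$. Take $X+\mbi V=T/\|\Re T\|$.
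\end{proof}

Different branches of roots are unstable over different ranges of gains. We therefore need a version that works on all subintervals.

\begin{lem}\label{lem:grid}
Let $0<a_0<1$ and $0<\eps\le1$. There is a diagonal matrix $D$, with $D_{11}=1$ and all other diagonal entries in $[a_0,1)$, having the following property. For every interval $J\subset[a_0,1]$ with minimum $a$, the restriction of $D$ to its spectral subspace for $J$ is within $4\eps$ of a matrix whose only eigenvalue is $a$.
\end{lem}

\begin{proof}
Take a grid $a_0=t_0<\dots<t_n=1$ of mesh at most $\eps$. For $i<j$, diagonalize $t_i+(t_j-t_i)X$, keep one eigenvalue $t_j$, and round the others to the nearest of $t_i,\dots,t_{j-1}$. Call the result a block of type $(i,j)$. By Lemma~\ref{lem:kahan}, it is within $3\eps$ of a matrix whose only eigenvalue is $t_i$. A block of type $(i,i)$ is the $1\times1$ matrix $t_i$.

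Let $D$ contain $t_j$ with multiplicity $(M_0+1)^{n-j}$, and let $t_i$ be the lowest grid point in $J$. Going down through the grid points $t_j\in J$, complete each unused copy of $t_j$ to a block of type $(i,j)$ by means of unused lower entries. The supply of $t_l$ is never exhausted, because
\[
M_0\sum_{j>l}(M_0+1)^{n-j}<(M_0+1)^{n-l}.
\]
The restriction of $D$ is thus a direct sum of such blocks, and $|t_i-a|\le\eps$.
\end{proof}

\subsection{Removing the unstable roots}

\begin{prop}\label{prop}
\emph{(a)} Let $\phi_0$ be a response and $\nu>0$. There are a diagonal matrix $D$ with diagonal entries in $(0,1]$ and $D_{11}=1$, finitely many auxiliary responses $\phi_i$, and matrices $A_i\ge0$ with $\sum_i\|A_i\|\le\nu$, such that $\I+\phi_0D+\sum_i\phi_iA_i$ is invertible on $\C_+$.

\emph{(b)} Let $\omega>0$. If there are responses $\phi_\pm$ with $\phi_\pm(\mbi\omega)=(-1\pm\mbi)/2$, then some network sustains $\omega$.
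\end{prop}

\begin{proof}
We treat both cases together, starting from $\phi=\phi_0$ in (a) and from $\phi=\phi_++\phi_-$ in (b). For $h\in\mathcal V$, put $\tilde h=h$ in (a). In (b), let $\tilde h$ be the unique function in $h+\R\phi_++\R\phi_-$ that vanishes at $\mbi\omega$.

An \emph{adjustment} replaces $\phi$ by $\phi+\delta\tilde h$, where $h$ is a nonnegative combination of auxiliary responses and $\delta>0$ is as small as we please. We shall make at most three adjustments. Afterwards $\phi$ is still a nonnegative combination of responses, and in (b) we still have $\phi(\mbi\omega)=-1$. For the current $\phi$, let
\[
\Gamma=\{s\in\C_+:\ \Im s\ge0,\ \phi(s)\in(-\infty,-1]\}.
\]
This is the set where $1+t\phi$ vanishes for some $t\in[0,1]$. It is compact and misses the real axis. If $\Gamma$ is empty at any stage, we are in case (a), and the $1\times1$ matrix $D=1$ works.

\medskip\noindent\emph{Step 1: removing the critical points.}
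In (b), we first arrange that $\phi'(\mbi\omega)\ne0$. Let $f\in\{u,v\}$ satisfy $f'(\mbi\omega)\ne0$, and let $Q$ be the minimal polynomial of $f(\mbi\omega)$ over $\R$. Then $uQ(f)$ lies in the closure of $\mathcal V$ and has a simple zero at $\mbi\omega$. So $h\mapsto\tilde h'(\mbi\omega)$ is not identically zero on $\mathcal V$, and one adjustment suffices.

In both cases $\phi$ now has finitely many critical points $s_0\in\Gamma$, and in (b) they differ from $\mbi\omega$. By Lemma~\ref{lem:dense}, each functional $h\mapsto\Im\tilde h(s_0)$ is nonzero on $\mathcal V$. Hence some nonnegative combination $h$ makes all of them nonzero.

Suppose that, along a sequence $\delta\to0$, the function $\phi+\delta\tilde h$ has a critical point $s_\delta$ on its own set $\Gamma$. A subsequence converges to one of the points $s_0$. Since $\phi'(s_\delta)=O(\delta)$, we have
\[
|\phi(s_\delta)-\phi(s_0)|\le C|s_\delta-s_0|\,|\phi'(s_\delta)|=o(\delta).
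\]
Thus $0=\Im(\phi+\delta\tilde h)(s_\delta)=\delta\Im\tilde h(s_0)+o(\delta)$, a contradiction. After a second adjustment, $\phi'\ne0$ on $\Gamma$.

\medskip\noindent\emph{Step 2: the unstable arcs.}
Put $p=-1/\phi$, and define $\Gamma^\sigma$ like $\Gamma$ with $\Re s\ge-\sigma$. For small $\sigma>0$, this compact set contains no real point and no critical point. It lies in a smooth curve $\Im p=0$ along which $p$ is strictly monotone. Only finitely many of its components meet $\Gamma$, and they are arcs that end where $\Re s=-\sigma$ or $p=1$. We obtain intervals $J_k=[a_k,b_k]\subset(0,1]$ and holomorphic inverse branches $\gamma_k$ of $p$ near $J_k$, for $1\le k\le n$, such that:
\begin{itemize}
\item the arcs $\gamma_k(J_k)$ are disjoint, lie in $\mathbb H\cap\{\Im s>0\}$ and cover $\Gamma$;
\item $\Re\gamma_k(a_k)<0$, and either $b_k=1$ or $\Re\gamma_k(b_k)<0$.
\end{itemize}
By Lemma~\ref{lem:dense}, we can choose $f_k,g_k\in\mathcal V$ so that the functions
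\[
e_{kl}=(f_k/\phi)\circ\gamma_l-\delta_{kl},\qquad \hat e_{kl}=(g_k/\phi)\circ\gamma_l-\mbi\,\delta_{kl}
\]
have modulus less than $1/(8n)$ on $J_l$.

We make a last adjustment, with $h$ the sum of the auxiliary responses that occur in the $f_k$ and $g_k$. The branches $\gamma_k$ move continuously, and all the properties above persist with the same $J_k$, $f_k$ and $g_k$. The covering property persists because the points of $\Gamma$ correspond to interior points of $J_k$ or to the endpoint $1$, which $p$ cannot exceed on the new set $\Gamma$. These data are now fixed. The constants below depend on them, but not on $\eps$ or on the size of the matrices.

\medskip\noindent\emph{Step 3: choice of the weights.}
Take $D$ from Lemma~\ref{lem:grid}, with $a_0=\min_ka_k$ and $\eps$ small. Let $H_l$ be its spectral subspace for $J_l$. The lemma gives a matrix $T_l$ with $\|T_l-D\|\le4\eps$ that agrees with $D$ on $H_l^\perp$, preserves $H_l$, and has the sole eigenvalue $a_l$ there. In (b), exactly one arc has $\gamma_l(1)=\mbi\omega$. For that arc we apply the lemma to $[a_l,1)$ instead, so that $T_l$ keeps the simple eigenvalue $1$.

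For $e$ holomorphic near $J_l$, let $e[T_l]$ equal $e(T_l|_{H_l})$ on $H_l$ and $0$ on $H_l^\perp$. Cauchy's formula on a fixed contour around $J_l$ gives $\|e[T_l]\|\le\max_{J_l}|e|+O(\eps)$. Consider the real-linear system for complex matrices $Z_1,\dots,Z_n$:
\begin{equation}\label{system}
Z_l+\sum_k\big((\Re Z_k)\,e_{kl}[T_l]+(\Im Z_k)\,\hat e_{kl}[T_l]\big)=T_l-D,\qquad1\le l\le n .
\end{equation}
For small $\eps$, the sum has norm at most $\frac12\max_k\|Z_k\|$. So there is a solution with $\|Z_k\|\le8\eps$. We set
\[
F=\I+\phi D+\sum_k\big(f_k\Re Z_k+g_k\Im Z_k\big).
\]
Because of the last adjustment, each auxiliary response that occurs in the $f_k$ and $g_k$ has a coefficient $yD+O(\eps)$ in $F$, with $y>0$ fixed. Since $D\ge a_0$, this coefficient is positive definite for small $\eps$. Thus $F-\I$ has the form~\eqref{assembly}. In (a) it has the required form, provided that the adjustments and $\eps$ are small enough.

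\medskip\noindent\emph{Step 4: the zeros of $\det F$.}
By symmetry, we only consider $s\in\C_+$ with $\Im s\ge0$. Fix a small neighborhood of $\Gamma$ in which each point is $\gamma_l(q)$ for some $l$, with $q$ inside the contour around $J_l$ and bounded away both from that contour and from $[0,1]\setminus J_l$. Outside this neighborhood, $|1+t\phi(s)|$ is bounded below uniformly for $t\in[0,1]$. So $F$ is invertible there for small $\eps$.

At a point $s=\gamma_l(q)$ of the neighborhood, equation~\eqref{system} gives
\[
\frac{F(s)}{\phi(s)}=T_l-q+\sum_k\Big((\Re Z_k)\big(e_{kl}(q)-e_{kl}[T_l]\big)+(\Im Z_k)\big(\hat e_{kl}(q)-\hat e_{kl}[T_l]\big)\Big).
\]
Each difference factors as $e(q)-e[T_l]=\Theta(q)(T_l-q)$, where
\[
\Theta(q)=-\frac1{2\pi\mbi}\oint\frac{e(\xi)}{\xi-q}(\xi-T_l)^{-1}d\xi\ \text{ on }H_l,\qquad\Theta(q)=e(q)(D-q)^{-1}\ \text{ on }H_l^\perp .
\]
The function $\Theta$ is holomorphic and uniformly bounded. Consequently
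\[
F(s)=\phi(s)\,\big(\I+O(\eps)\big)\,(T_l-q).
\]
Since $q$ stays away from $a_l$ and from $[0,1]\setminus J_l$, the last factor is invertible in (a). In (b), its determinant vanishes only at $s=\mbi\omega$, and this zero is simple.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We argue by induction on $N$, allowing the added weights to be complex and passing to real form at the end. There is nothing to prove for the empty network.

Remove a neuron from the top layer, and let $w$ be its weight vector. By induction, the remaining network has a stable extension $\widehat B$ with arbitrarily small cross connections. Apply Proposition~\ref{prop}(a) to the response $\phi_0$ of $\widehat B$ at the port $w$, extended by zero. The construction~\eqref{assembly} gives a stable network made of copies of $\widehat B$, one new neuron for each copy, and auxiliary networks.

Since $D$ is diagonal and $D_{11}=1$, the first copy together with the first new neuron contains the original network exactly. Apart from those inherited from $\widehat B$, its only cross connections join that neuron to the auxiliary networks, and they have norm at most $\sqrt\nu$. The auxiliary networks lie in the layer of the new neuron and in the two layers below.
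\end{proof}

\section{The weak feedback regime: networks of optimal size}

We now prove the upper bound in Theorem~\ref{thm:size}(ii). Fix $G_*>\pi/4$, and set
\[
g=1+\sqrt{G_*+2},\qquad J=[1/2,\,G_*+1].
\]
We choose small parameters in the order $r,\delta,\delta'$, all depending only on $G_*$, and then let $\lambda$ be small. For a scalar or matrix function, we write $f^\sharp(p,\eta)=f(\bar p,\bar\eta)^*$.

\subsection{Location of the unstable roots}

If $\lambda\le1$ and $\|B\|\le g$, then every root in $\C_+$ lies in the compact set
\[
\mathcal K=\{s\in\C_+:\ 1/(6g^2)\le|s|\le2g+g^2\}.
\]
The upper bound is immediate. For the lower bound, let $z$ be a unit null vector of $\Delta_B(s)$, and let $y=(\sqrt\lambda-B)z\ne0$. Then
\[
s+\|y\|^2+2(1-e^{-s})\Re\langle y,Bz\rangle+(1-e^{-s})^2\|Bz\|^2=0 .
\]
We have $|1-e^{-s}|\le|s|$ and $\big|s+\|y\|^2\big|\ge\max(|s|,\|y\|^2)$. Hence $1\le2g|s|^{1/2}+g^2|s|$, which gives $g^2|s|\ge(\sqrt2-1)^2>1/6$.

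The entire function $p_0(s)=-se^{2s}$ has the single critical value $1/(2e)$ and the single finite asymptotic value $0$. It is therefore a covering over $\Re p>1/4$. Only finitely many inverse branches $\gamma_1,\dots,\gamma_{n_0}$ send a point within distance $1/5$ of $J$ into $\mathcal K$. They take no real value, because $p_0\le1/(2e)$ on $\R$.

The functions $\hat\eta_k=e^{-\gamma_k}/\gamma_k$ satisfy $\hat\eta_k(p)^2=-1/(p\gamma_k(p))$, so they take no real value on $J$. Fix $r\le1/10$ so small that each $|\hat\eta_k-\hat\eta_k^\sharp|$ is bounded below on the open $r$-neighborhood $\Omega$ of $J$. We put $L=2n_0$ and $n=2L$.

\subsection{A class of networks}

For $1\le m<n$, let $\mathcal P_m$ be a path of neurons $0,\dots,m$ in which neuron $i$ lies $|i-\lfloor m/2\rfloor|$ layers above the lowest one. Consecutive neurons are joined with weight $b>0$. The two ends are in the same layer for even $m$, and end $m$ is one layer higher for odd $m$.

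For this network $BB^*$ is diagonal, so its matrix $K=K_B$ is tridiagonal with off-diagonal entries $-b\eta$. We regard $K$ as a function of two independent variables $(u,\eta)$. Fix $b\le1/2$ so small that $\|K-\I\|\le1/2$ for $|u|<7g^2$ and $|\eta|<1$. For small $\lambda$, this range includes all $s\in\mathcal K$. We have
\[
(K^{-1})_{0m}=(K^{-1})_{m0}=\eta^m\psi_m,\qquad\psi_m:=b^m/\det K .
\]
Set also $\chi_m=(K^{-1})_{00}+(K^{-1})_{mm}$ and $\psi_0=1$. The functions $\psi_m$, $1/\psi_m$ and $\chi_m$ are bounded, even in $\eta$, and real for real arguments.

Let $D,Y_0,\dots,Y_{n-1}$ be Hermitian $M\times M$ matrices such that $D$ has its spectrum in $J$, $\|D\|=G_*+1$ and $\|Y_m\|\le\delta\le1/(2n)$. For Hermitian $Y$ with $\|Y\|\le\delta$, factoring $\left(\begin{smallmatrix}\delta&Y\\Y&\delta\end{smallmatrix}\right)\ge0$ gives $2M\times M$ matrices $w',w''$ with $w'^*w'=w''^*w''=\delta\I$ and $w'^*w''=Y$. We take two groups of $M$ new neurons, in consecutive layers, and attach them as follows.
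\begin{itemize}
\item Each group is attached by $(D+Y_0)^{1/2}$ to $M$ isolated neurons of its own.
\item For even $m\ge2$, each group has its own $2M$ copies of $\mathcal P_m$. It is attached to their ends $0$ by $w'$ and to their ends $m$ by $w''$, with $Y=Y_m/2$.
\item For odd $m$, the groups share $2M$ copies of $\mathcal P_m$. The lower group is attached to the ends $0$ by $w'$ and the upper group to the ends $m$ by $w''$, with $Y=Y_m$. In addition, each lower neuron is attached to end $m$, and each upper neuron to end $0$, of a private copy of $\mathcal P_m$, with weight $\sqrt\delta$.
\end{itemize}
Here $\|B_0\|\le1$, and $w^*w$ consists of two diagonal blocks $D+Y_0+2(n-1)\delta$. So the gain lies between $G_*$ and $g^2$. There are $O(M)$ neurons. Define
\begin{equation}\label{F}
p=-\frac1u-\delta\sum_{m=1}^{n-1}\chi_m,\qquad F=D-p+\sum_{m=0}^{n-1}\eta^m\psi_mY_m ,
\end{equation}
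and let $F_{\rm e}$ and $F_{\rm o}$ be the parts of $F$ that are even and odd in $\eta$. By construction,
\[
u^{-1}(\I+\Phi)=\begin{pmatrix}F_{\rm e}&F_{\rm o}\\F_{\rm o}&F_{\rm e}\end{pmatrix}.
\]
By~\eqref{det}, the network is stable if $F$ is invertible at both $(u(s),\eta(s))$ and $(u(s),-\eta(s))$ for every $s\in\mathcal K$.

For small $\delta$, the first equation in~\eqref{F} determines $u$ uniquely and holomorphically from $(p,\eta)\in\Omega\times\mathbb D$, where $\mathbb D$ is the unit disk. On this domain we use $(p,\eta)$ as coordinates. The functions $\psi_m=\psi_m^\sharp$ then do not depend on $\lambda$.

On $\mathcal K$ and along the branches $\gamma_k$, we have
\[
p(s)=p_0(s)+O(\delta+\lambda),\qquad\eta(s)=\sqrt\lambda\,\big(e^{-s}/s+O(\lambda)\big).
\]
Each $p\circ\gamma_k$ is thus close to the identity on the $1/5$-neighborhood of $J$, and can be inverted over $\Omega$. Composing $\pm\eta\circ\gamma_k$ with these inverses gives holomorphic functions $\eta_1,\dots,\eta_L$ on $\Omega$. For small $\delta$ and $\lambda$, the following properties hold.
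\begin{itemize}
\item[(P1)] If $s\in\mathcal K$ and $p(s)\in\Omega$, then both $\eta(s)$ and $-\eta(s)$ are among the numbers $\eta_l(p(s))$.
\item[(P2)] On $\Omega$, we have $|\eta_l|\le C\sqrt\lambda$ and $|\eta_l-\eta_l^\sharp|\ge c\sqrt\lambda$.
\item[(P3)] On $\mathcal K$, we have $|p(s)-1/2|\ge c$, since $p_0\ne1/2$ there by Section~\ref{sec:zero}.
\end{itemize}

\subsection{A normal form}

The next lemma shows that the family~\eqref{F} reproduces any small symmetric perturbation of $D-p$ exactly along $n$ curves close to $\eta=0$. It is a matrix preparation theorem of Weierstrass type, in the spirit of~\cite{Den}. We prove it because we need constants that do not depend on the size of the matrices. Functions are bounded and holomorphic on $\Omega\times\mathbb D$, with the supremum norm.

\begin{lem}\label{lem:normal}
There are $\eps_1,C>0$, independent of $M$ and $D$, with the following property. Let $R_*=R_*^\sharp$ be a matrix function and $Q=Q^\sharp$ a scalar function, with $\|R_*\|\le\eps_1$ and $\|Q-\eta^n\|\le\eps_1$. Then there are constant Hermitian matrices $Y_m$ and matrix functions $E,S$, all of norm at most $C\|R_*\|$, such that
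\begin{equation}\label{normal}
(\I-E)^\sharp(D-p+R_*)(\I-E)=D-p+\sum_{m=0}^{n-1}\eta^m\psi_mY_m+QS .
\end{equation}
\end{lem}

\begin{proof}
Given $R=R^\sharp$ and $m$, put $f(p)=R(p,0)/\psi_m(p,0)$. Let $f_0=\sum_tf(t)P_t$, where the $P_t$ are the spectral projections of $D$. Cauchy's formula gives $\|f_0\|\le C\|R\|$. The function
\[
e(p)=(f(p)-f_0)(D-p)^{-1}=\sum_t\frac{f(p)-f(t)}{t-p}\,P_t
\]
is holomorphic. It is bounded by $C\|R\|$ at distance at least $r/2$ from $J$, hence on all of $\Omega$ by the maximum principle. Averaging the identity $f=f_0+e\,(D-p)$ with its image under $\sharp$, and setting $E=\psi_me^\sharp/2$, we obtain
\[
R=\psi_m\Re f_0+E^\sharp(D-p)+(D-p)E+\eta R',\qquad R'=R'^\sharp,\quad\|R'\|\le C\|R\| .
\]
Applying this successively for $m=0,\dots,n-1$ defines a real-linear map $R\mapsto((Y_m),E,S)$, of norm at most $C$, with $Y_m$ Hermitian, $S=S^\sharp$ and
\[
R=\sum_m\eta^m\psi_mY_m+E^\sharp(D-p)+(D-p)E+\eta^nS .
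\]
With these choices, \eqref{normal} is equivalent to
\[
R=R_*-E^\sharp R_*-R_*E+E^\sharp(D-p+R_*)E-(Q-\eta^n)S .
\]
On the ball $\{R=R^\sharp,\ \|R\|\le2\|R_*\|\}$, the right-hand side has Lipschitz constant $O(\eps_1)$, and it equals $R_*$ at $R=0$. For small $\eps_1$ it is a contraction of this ball, and so has a fixed point.
\end{proof}

\subsection{Choice of the weights}

We devote one tensor factor to each curve $\eta=\eta_l(p)$. Set
\[
h_l(p,\eta)=\mbi\,\frac{2\eta-\eta_l(p)-\eta_l^\sharp(p)}{\eta_l(p)-\eta_l^\sharp(p)},\qquad Q=\prod_{l=1}^L(\eta-\eta_l)(\eta-\eta_l^\sharp).
\]
Then $h_l=h_l^\sharp$ and $h_l(p,\eta_l(p))=\mbi$. By (P2), $\|h_l\|\le C/\sqrt\lambda$ and $\|Q-\eta^n\|\le C\sqrt\lambda$. Take $X$ and $V$ from Lemma~\ref{lem:kahan} with $\eps=\delta'\sqrt\lambda$, and define
\[
D=\tfrac12+\big(G_*+\tfrac12\big)X^{\otimes L},\qquad D+R_*=\tfrac12+\big(G_*+\tfrac12\big)\bigotimes_{l=1}^L(X+h_lV).
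\]
We have $R_*=R_*^\sharp$ and $\|R_*\|\le C\delta'$. For small $\delta'$ and $\lambda$, Lemma~\ref{lem:normal} provides matrices $Y_m$ of norm at most $C\delta'\le\delta$, with $\|E\|<1$. We check that the corresponding network is stable. Let $s\in\mathcal K$ and $p=p(s)$.
\begin{itemize}
\item If $p\notin\Omega$, then $\|(D-p)^{-1}\|\le1/r$. So $F$ is invertible for both signs of $\eta$ when $\delta'$ is small.
\item If $p\in\Omega$, then by (P1) it suffices to consider $\eta=\eta_l(p)$. There $Q=0$, so by~\eqref{normal} the matrix $F$ is invertible if and only if $D-p+R_*$ is. The $l$-th tensor factor is $X+\mbi V$, which has spectral radius at most $\eps$, and the other factors have norm at most $2$. All eigenvalues of $D+R_*$ are thus within $C\eps$ of $1/2$. By (P3), $p$ is not one of them when $\lambda$ is small.
\end{itemize}
The network is therefore stable, and its gain is at least $G_*$. It has $O(M)$ neurons, with
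\[
M=M_0^L\le\exp\big(4L/(\delta'\sqrt\lambda)\big).
\]
This completes the proof of Theorem~\ref{thm:size}.\qed

\section{Application to sustained oscillations}

We prove Theorem~\ref{thm:freq}. We first note that~\eqref{band} is equivalent to the existence of $a>0$ and $b\in\R$ such that
\begin{equation}\label{ab}
(\mbi\omega+\lambda)e^{\mbi\omega}+ae^{-\mbi\omega}=b,\qquad b^2<4\lambda a .
\end{equation}
Indeed, the equality holds precisely when $\sin\omega\ne0$, $a=\lambda+\omega\cot\omega$ and $b=2a\cos\omega-\omega/\sin\omega$. In that case $4\lambda a-b^2=4a^2\sin^2\omega-\omega^2/\sin^2\omega$. The remaining conditions thus read $2a\sin^2\omega>\omega$, which is~\eqref{band}.

\subsection{Frequencies that cannot be sustained}

This direction is elementary. Let $z$ be a unit null vector of $\Delta_B(\mbi\omega)$. The equality in~\eqref{ab} holds with $a=\|Bz\|^2$ and $b=2\sqrt\lambda\Re\langle Bz,z\rangle$, and the Cauchy--Schwarz inequality gives $b^2\le4\lambda a$. Equality would make $z$ an eigenvector of the nilpotent matrix $B$, so that $a=b=0$, which is impossible. Hence~\eqref{band} is necessary.

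Moreover $G\ge a>\omega/2$. For $\omega>\pi$ this gives $\sqrt G-\sqrt\pi/2\ge\sqrt\omega/5$, and~\eqref{ceiling} yields the stated bound on $N$.

\subsection{Frequencies that can be sustained}

Assume~\eqref{ab}, and evaluate $u$ and $\eta$ at $s=\mbi\omega$. Let $\mathcal S_0$ be the set of values $\phi(\mbi\omega)$ of all responses. It is a convex cone, with nonempty interior by Lemma~\ref{lem:dense}. By Proposition~\ref{prop}(b), it suffices to prove that $\mathcal S_0=\C$. Let $\mathcal S$ be the closure of $\mathcal S_0$ in the Riemann sphere.

Let $\phi_0$ be a response with $\xi=\phi_0(\mbi\omega)\notin(-\infty,-1]$. In the stable network given by Proposition~\ref{prop}(a), we have $\Phi(\mbi\omega)=\xi D+O(\nu)$, and $(\I+\xi D)^{-1}$ is bounded independently of $\nu$. By~\eqref{blocks}, the response of this network at the first new neuron takes the value $u+\eta^2\xi/(1+\xi)+O(\nu)$. Letting $\nu\to0$, and using that such $\xi$ are dense in $\mathcal S$, we find that the M\"obius map
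\[
m(\xi)=a\Big(u+\frac{\eta^2\xi}{1+\xi}\Big)
\]
sends $\mathcal S$ into itself. The squared trace of its matrix, divided by the determinant, is
\[
\frac{\big(1+a(u+\eta^2)\big)^2}{a\eta^2}=\frac{b^2}{\lambda a}\in[0,4).
\]
So $m$ is conjugate to a rotation. Its inverse is then a limit of its iterates, and $m(\mathcal S)=\mathcal S$.

If $\mathcal S_0\ne\C$, then $\mathcal S$ is a sector whose angle lies in $(0,\pi]$. When the angle is less than $\pi$, the map $m$ must permute the two corners $0$ and $\infty$. But $m(0)=au$ is neither of them. When the angle is $\pi$, the boundary line passes through $0$ and contains both $m(0)=au$ and $m(\infty)=a(u+\eta^2)$. But their ratio $\mbi\omega/(\mbi\omega+\lambda)$ is not real. Hence $\mathcal S_0=\C$, and Theorem~\ref{thm:freq} is proved.\qed

\section{Discussion}

\subsection{Contributions}

With symmetric weights, a hierarchy splits into assemblies, and it is unstable as soon as one assembly is. Theorem~\ref{thm:stab} shows that this principle does not survive arbitrarily weak coupling. Whatever the delay, no restriction on the weights of a part of the network is necessary for the stability of the whole. Theorem~\ref{thm:size} measures how far the scalar ceiling nevertheless extends. At weak feedback, exceeding the gain $\pi/4$ by a fixed amount takes a number of neurons exponential in $(\lambda\tau)^{-1/2}$, and this many suffice. Theorem~\ref{thm:freq} shows that stability places no restriction on the frequency: any frequency at which some finite network has a neutral mode is sustained by another network.

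\subsection{Biological interpretations}

Condition~\eqref{band} holds near $\omega\tau=\pi/4+k\pi$ for every $k\ge0$ and every $\lambda>0$. For $\tau=12$~ms, the first two of these frequencies are about $10$~Hz and $52$~Hz. If also $1/\lambda=12$~ms, a numerical evaluation of~\eqref{band} gives the bands $3.4$--$22$~Hz and $49$--$58$~Hz. A gamma rhythm can thus be the only persistent activity of a delayed hierarchy. At weak feedback, however, it needs exponentially many neurons and cannot come from a single assembly. The networks that exceed the ceiling are also far from benign, since Section~\ref{sec:transient} shows that they must amplify some initial states enormously before damping them. We do not propose them as models of cortex.

\subsection{Limitations and future extensions}

All results concern the linear, time-continuous model with $\beta=0$, and the weights we construct depend on $\alpha$, $\lambda$ and $\tau$. The necessity of~\eqref{band} is proved for finite networks, not for general weights on the infinite lattice. The matching bounds of Theorem~\ref{thm:size}(ii) hold for a fixed gain as $\lambda\tau\to0$. We have not determined how $N_*$ grows with the gain at fixed $\lambda\tau$, and the proofs of Theorems~\ref{thm:stab} and~\ref{thm:freq} give no explicit upper bound on the size. These two quantitative questions, and the case $\beta>0$, remain open.

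\end{document}
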